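# Nearest-Neighbor Conditional Stochastic Interpolation: A Kinetic Limit, Memorization and Mode Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional stochastic interpolation (CSI) estimates a drift by regression, separately at each time, on one fixed set of interpolation paths. We determine what its generators produce when the regression fits these paths exactly, for linear interpolation and the nearest-neighbor rule. This estimator is asymptotically unbiased at each point, so one might expect integration in time to remove its noise. For the ODE generator this is false. Started from a fresh seed, the trajectory is trapped by the training paths and converges to an explicit kinetic jump process. With $n$ observations of dimension $D$, its distance to the training set has exact order $n^{-1/(D-1)}$, whereas a true sample lies at distance of order $n^{-1/D}$. The limit does not preserve marginals: a distant mode of weight $\pi$ is generated with an explicit probability, asymptotic to $\pi\log(1/\pi)$ for small $\pi$. The SDE generator built from the same estimator is consistent, even when its diffusion coefficient is as small as $n^{-\alpha}$ with $\alpha<1/D$.

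## 1. Introduction

Many generative models learn a differential equation that carries a simple reference distribution to the data distribution. Rectified flow (Liu, Gong and Liu, 2022), flow matching (Lipman et al., 2022) and stochastic interpolants (Albergo, Boffi and Vanden-Eijnden, 2023) obtain this equation by regression. One joins reference draws to observations by paths, regresses the velocity of a path on its position, and integrates the fitted drift.

Huang, Huang, Li and Shen (2023) develop this approach for conditional distributions. Two features of their estimator matter here. Each observation is paired with a single reference draw, so the training set is a fixed family of $n$ paths. The drift is then fitted separately at each time. They bound the sampling error by integrated $L^2$ estimation errors, and choose the size of a neural network to make those errors small.

We ask what is generated when the regression fits every training path exactly. The simplest such estimator is the nearest-neighbor rule. Its $L^2$ error does not vanish (Cover, 1968), so the existing bounds do not apply. However, its bias does vanish, and at a fixed location the nearest path changes many times during sampling. It is therefore plausible that its noise averages out. We show that the answer depends on the generator.

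Our contributions are the following.

- We prove that the ODE generator converges to a random, piecewise linear process with an explicit collision rule. This is a Boltzmann–Grad limit in which the dynamics itself selects the interaction radius.
- We show that fresh seeds memorize the training data. We find the exact rate and the limit law of the distance to the training set.
- We compute the limiting weights of two well separated modes. The smaller mode is always overrepresented, by a factor that diverges as it becomes rarer.
- We prove that a small diffusion term makes the same estimator consistent.

Section 2 defines the estimator, and Section 3 defines the limit process. Section 4 states the sampling results. Section 5 discusses related work, and Section 6 concludes. Proofs are in the Appendix.

## 2. Nearest-neighbor conditional stochastic interpolation

### 2.1. Definitions

Let $(X,Y_1)\in\mathbb R^k\times\mathbb R^d$ and $D=k+d$. The unconditional case $k=0$ is allowed except in Theorem 4.2. We write $w=(w^x,w^y)$ for $w\in\mathbb R^D$ and identify $\mathbb R^d$ with $\{0\}\times\mathbb R^d$.

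**Assumption 1.** We have $d\ge2$. The pair $(X,Y_1)$ has a continuous, compactly supported density $p$, with $|Y_1|\le B_1$. It is independent of $Y_0\sim N(0,I_d)$. The condition $x$ is fixed and satisfies $p_X(x)=\int p(x,y)\,dy>0$.

We use the interpolation $Y_t=(1-t)Y_0+tY_1$, which is Example 4 of Huang et al. (2023). Its drift is
$$b^*(x,y,t)=\mathbb E[Y_1-Y_0\mid X=x,\ Y_t=y].$$
A *path* is the map $\xi(t)=(X,Y_t)$, with constant velocity $v=Y_1-Y_0$. If $\phi$ is the standard normal density on $\mathbb R^d$, the position and velocity at time $t$ have density
$$f_t\big((x',y),v\big)=\phi(y-tv)\,p\big(x',y+(1-t)v\big)\le Ce^{-|v|^2/4}.\tag{2.1}$$
The training set consists of $n$ independent paths $\xi_i$ with velocities $v_i$.

**Definition 1 (Nearest-neighbor drift).** Set $\hat b_n(x,y,t)=v_i$, where $\xi_i(t)$ is nearest to $(x,y)$. Ties are broken by a fixed lexicographic order on paths.

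At every time, this estimator almost surely has zero empirical risk for the loss in Section 4 of Huang et al. (2023). It is discontinuous, so we define its flow by Euler's method with small steps. Put
$$\epsilon_n=n^{-1/(D-1)}.$$

**Definition 2 (ODE generator).** Let $\Delta=\Delta_n=o(\epsilon_n)$, with $1/\Delta$ an integer. Given a seed $y_0\in\mathbb R^d$, set
$$\hat Z_0=y_0,\qquad \hat Z_{t+\Delta}=\hat Z_t+\Delta\,\hat b_n(x,\hat Z_t,t),$$
and interpolate linearly. The sampler *follows* the nearest path $\xi_i$. Its *offset* is $w_t=(x,\hat Z_t)-\xi_i(t)$ and its *radius* is $r_t=|w_t|$.

The step may be arbitrarily small. Note that $r_1$ is the distance from the generated point $(x,\hat Z_1)$ to the training observations.

### 2.2. Basic properties

**Lemma 2.1.** *The radius is nonincreasing, and $|\hat Z_t|\le\max\{|y_0|,B_1+r_0\}$.*

The sampler cannot move away from the path it follows, but it can be squeezed between that path and another one. Heuristically, other paths arrive at rate $nr^{D-1}$, and a positive fraction of them reduce $r$ by a constant factor. This suggests $nt\,r_t^{D-1}\asymp1$, with only finitely many encounters after any positive time. The next two sections make this precise.

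## 3. The kinetic process

**Definition 3 (Kinetic process).** A kinetic process is a Markov process $(Z_t,V_t,W_t)$ in $\mathbb R^d\times\mathbb R^d\times(\mathbb R^D\setminus\{0\})$ with the following dynamics. Between collisions, $\dot Z=V$ and $(V,W)$ is constant. In state $(z,v,w)$, a collision with incoming velocity $v'$ and impact vector $q$ occurs at rate
$$|v'-v|\,f_t\big((x,z),v'\big)\,\mathbf 1\{|q|<|w|\}\,dv'\,dq .\tag{3.1}$$
Here $e=(v'-v)/|v'-v|$, and $dq$ is Lebesgue measure on $e^\perp\subset\mathbb R^D$. Put $w^\perp=w-(w\cdot e)e$ and
$$h=\min_{s\ge0}|w+se|=\begin{cases}|w|,&w\cdot e\ge0,\\ |w^\perp|,&w\cdot e<0.\end{cases}$$
The collision replaces $(v,w)$ by
$$\begin{cases}\big(v',\ q+\sqrt{h^2-|q|^2}\,e\big),&|q|<h\quad\text{(a switch)},\\[2pt] \big(v,\ w^\perp-\sqrt{|q|^2-h^2}\,e\big),&|q|\ge h.\end{cases}\tag{3.2}$$

In both cases the new radius is $\max\{h,|q|\}\le|w|$. The sampler starts with a radius of order $n^{-1/D}\gg\epsilon_n$, so the relevant process starts from an infinite radius.

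**Theorem 3.1 (Entrance from a seed).** *Under Assumption 1, for every $y_0$ there is a kinetic process on $(0,1]$, unique in law, such that*
$$\Big(\frac{Z_t-y_0}{t},\ V_t,\ \log\big(t|W_t|^{D-1}\big)\Big)\quad\text{is tight as }t\downarrow0.\tag{3.3}$$
*Its position extends continuously by $Z_0=y_0$. It switches infinitely often near $t=0$, and $Z_1$ has a density.*

## 4. Sampling properties

### 4.1. The ODE generator

**Theorem 4.1 (Kinetic limit and memorization).** *Under Assumption 1, for every seed $y_0$,*
$$\big(\hat Z,\ n^{1/(D-1)}r_1\big)\ \Longrightarrow\ \big(Z,\ |W_1|\big)\qquad\text{in }C([0,1];\mathbb R^d)\times(0,\infty).$$
*Moreover, the ratio of the distances from $(x,\hat Z_1)$ to its nearest and second nearest observations tends to zero in probability.*

The randomness here is that of the training set. Since $Z_1$ has a density, the output for a fixed seed does not converge to any deterministic value.

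For comparison, an independent draw from $\mathbb P_{Y_1\mid X=x}$ lies at distance of order $n^{-1/D}$ from the observations. The generated point is closer by the factor $n^{-1/(D(D-1))}$.

### 4.2. Failure of the marginal preserving property

Memorization alone would not prevent convergence to the correct distribution. The next result shows that the memorized observations are also chosen with the wrong probabilities. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.2 (Mode weights).** *Let $k\ge1$ and let $(X,U)$ satisfy the conditions on $(X,Y_1)$ in Assumption 1. Put $Y_1=U+MJe_0$, where $e_0\in\mathbb R^d$ is a unit vector and $J$ is an independent Bernoulli variable with mean $\pi\in(0,1)$. For a seed $y_0$, write $y=y_0\cdot e_0$. Then*
$$\lim_{M\to\infty}\lim_{n\to\infty}\mathbb P\big(\hat Z_1\cdot e_0>M/2\big)=\frac{\pi\,\Phi(y)}{\pi\,\Phi(y)+(1-\pi)(1-\Phi(y))}.\tag{4.1}$$
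*For an independent standard normal seed and $\pi\neq1/2$, the limit is*
$$\psi(\pi)=\frac{\pi(1-\pi)}{(1-2\pi)^2}\log\frac{1-\pi}{\pi}-\frac{\pi}{1-2\pi}.$$
*We have $\psi(\pi)>\pi$ for all $\pi<1/2$, and $\psi(\pi)\sim\pi\log(1/\pi)$ as $\pi\to0$.*

| True weight $\pi$ | 0.25 | 0.1 | 0.01 | 0.001 |
|---|---|---|---|---|
| Generated weight $\psi(\pi)$ | 0.324 | 0.184 | 0.037 | 0.0059 |

Thus the ODE generator is inconsistent for every $\pi\ne1/2$ and all sufficiently large $M$, however smooth the density of $(X,U)$ is.

### 4.3. The SDE generator

Corollary 2.1 of Huang et al. (2023) expresses the score as $(tb^*-y)/(1-t)$. We substitute $\hat b_n$ for $b^*$ and take the diffusion function $u(t)=u_n(1-t)$, which has the form used in their image experiment. This gives
$$d\hat Z^{\rm sde}_t=\big\{(1+u_nt)\,\hat b_n(x,\hat Z^{\rm sde}_t,t)-u_n\hat Z^{\rm sde}_t\big\}dt+\sqrt{2u_n(1-t)}\,d\mathsf B_t,\tag{4.2}$$
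where $\mathsf B$ is a Brownian motion and $\hat Z^{\rm sde}_0\sim N(0,I_d)$. Given the training set, $\hat b_n$ is bounded. Girsanov's theorem therefore gives a unique weak solution on $[0,1)$, and it extends continuously to $t=1$.

**Theorem 4.3 (Consistency).** *Suppose Assumption 1 holds and $n^{-\alpha}\le u_n\le1$ for some $0\le\alpha<1/D$. Then the law of $\hat Z_1^{\rm sde}$ given the training set converges weakly, in probability, to $\mathbb P_{Y_1\mid X=x}$.*

## 5. Related work

### 5.1. Estimation and memorization

Liu, Gong and Liu (2022) use a weighted average over many nearest neighbors in their examples. Huang et al. (2023) and Mena, Kuchibhotla and Wasserman (2025) obtain rates for flows driven by consistent estimators. Those arguments control the flow through the size of the drift error. In our setting, one nonvanishing error gives an inconsistent ODE and a consistent SDE.

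Much of the theory of memorization concerns the exact drift of the empirical distribution, with the reference noise integrated out (Pidstrigach, 2022; Biccari et al., 2026). That drift is singular at $t=1$ and reproduces the empirical weights. The estimator studied here is bounded for each training set and distorts the weights.

The closest work is Reu et al. (2025). For a finite set of pairs, they construct a drift with zero loss that returns the training partner of a training seed, and they observe experimentally that noise restores generalization. Our results concern seeds independent of the training set, and identify the law of the output. George, Veiga and Macris (2025) compute training and test errors of random-feature scores with one or infinitely many noise draws per observation. We study the sampler's trajectory, which such errors do not determine.

### 5.2. Kinetic limits

Deriving a jump process by excluding recollisions in a Poisson medium goes back to Gallavotti (1972) and Spohn (1978). Matthies, Stone and Theil (2016) treat moving obstacles. We follow that strategy after a positive time. In those models, the obstacle radius is prescribed on the dilute scale. Here the medium is initially dense, and the main work is to prove that the sampler reaches the dilute scale and forgets how it got there. The last step of (4.1) uses the coin-turning theorem of Engländer and Volkov (2016).

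## 6. Conclusions and discussion

An asymptotically unbiased drift estimator need not give an asymptotically unbiased generator. Under the nearest-neighbor rule, the ODE trajectory stays with a single training path for a macroscopic time, so the estimation noise does not average out. A small diffusion restores the averaging.

Our results are for fixed $D$, linear interpolation and one interpolating estimator. They make no claim about trained neural networks. The case $d=1$ needs a different argument, because our bounds on recollisions fail there. We also leave open the cases of curved paths, of steps larger than $\epsilon_n$, and of diffusion levels $u_n\lesssim n^{-1/D}$.

# Appendix

## A. Definitions and standard facts

Constants $c,C>0$ may depend on $p,x,y_0$. We write "w.h.p." for probability tending to one as $n\to\infty$. Times are rounded to the Euler grid when necessary. This is harmless because $\Delta=o(\epsilon_n)$.

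We use three facts.

**(F1) Mecke formula** (Last and Penrose, 2017, Chapter 4). For a Poisson process $\Pi$ with finite diffuse intensity $\nu$ and measurable $G\ge0$,
$$\mathbb E\sum_{\xi_1,\dots,\xi_j\in\Pi\ \rm distinct}G\big(\xi_1,\dots,\xi_j,\Pi\setminus\{\xi_1,\dots,\xi_j\}\big)=\int\mathbb E\,G(\xi_1,\dots,\xi_j,\Pi)\,d\nu^{\otimes j}.$$

**(F2) Coin turning** (Engländer and Volkov, 2016, Theorem 1). If a coin is turned over at each step $i\ge2$ independently with probability $1/i$, the proportion of heads converges in law to the uniform distribution on $[0,1]$.

**(F3) Transversality.** Fix a path $\xi'$ with velocity $v'$, and the position $\xi(s)$ of another path. Suppose $|\xi(t)-\xi'(t)|\le\kappa|t-s|$ for some $t\ne s$. Dividing by $t-s$ shows that the velocity of $\xi$ lies within $\kappa$ of $v'+\mathbb R\,(\xi'(s)-\xi(s))^y$. This set has measure at most $C\kappa^{d-1}$ under $e^{-|v|^2/4}dv$.

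Write $\zeta_t=(x,\hat Z_t)$. Choose a closed ball $\mathcal V=B(v_*,2\sigma)$ on which $f_0(\zeta_0,\cdot)>0$. The variables $n^{1/D}r_0$ are tight, and we work on $\{r_0\le1\}$. By Lemma 2.1, there is $S\ge1$ such that every path within distance $1$ of $\zeta_t$ at a time $t\le1/2$ has speed at most $S$. Enlarge $S$ so that $\mathcal V\subset B(0,S)$. By continuity, there is $t_*\in(0,1/2]$ such that
$$f_t(\zeta,v)\ge c\qquad\text{for }t\le t_*,\quad|\zeta-\zeta_0|\le2St_*,\quad v\in\mathcal V.\tag{A.1}$$

## B. Proofs

### B.1. Proof of Lemma 2.1

During one step the sampler and the followed path have the same velocity. Their distance is unchanged, so $r_{t+\Delta}\le r_t$. Also,
$$\hat Z_{t+\Delta}=\hat Z_t+\frac{\Delta}{1-t}\big(Y_{1,i}+w_t^y-\hat Z_t\big)$$
is a convex combination of $\hat Z_t$ and a vector of norm at most $B_1+r_0$. ∎

### B.2. Exploring the training set

Until the last step of Section B.5, the training set is a Poisson process. Its intensity $\nu$ is $n$ times the law of a path, restricted to speeds at most $\log n$. By (2.1), the discarded mass tends to zero.

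A path is *used* by time $t$ if it has been followed at a grid time $s\le t$. Let $\mathcal F_t$ record the sequence of followed paths, and let
$$E_t=\{\xi:\ |\xi(s)-\zeta_s|<r_s\text{ for some grid time }s\le t\}.$$
A given finite family generates the history up to $t$ exactly when no other path lies in the corresponding $E_t$, apart from a null set of ties. By (F1), given $\mathcal F_t$, the unused paths form a Poisson process with intensity $\nu|_{E_t^c}$.

Put $F_0=E_0$ and, for $s>0$,
$$F_s=\{\xi:\ |\xi(s)-\zeta_s|\le r_{s-\Delta}\le|\xi(s-\Delta)-\zeta_{s-\Delta}|\}.$$
This set is $\mathcal F_{s-\Delta}$-measurable. It contains $E_s\setminus E_{s-\Delta}$ and any path first used at $s$. Hence, for every $\mathcal F_{s-\Delta}$-measurable set $A$ of paths,
$$\mathbb P(\text{a path of }A\text{ is first used at }s\mid\mathcal F_{s-\Delta})\le\nu(A\cap F_s).\tag{B.1}$$

Define $\Lambda_0=nr_0^D$, $\Lambda_s=n\Delta r_{s-\Delta}^{D-1}$ and $\Lambda[0,t]=\sum_{s\le t}\Lambda_s$. For $0<s\le1/2$, a path in $F_s$ has its position at time $s$ in a spherical shell of width $2S\Delta$. Thus, for $0\le s\le1/2$,
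$$\nu(A\cap F_s)\le C\Lambda_s\sup_{\zeta}\int\mathbf 1_A(\xi_{\zeta,v})\,e^{-|v|^2/4}dv,\tag{B.2}$$
where $\xi_{\zeta,v}$ passes through $\zeta$ at time $s$ with velocity $v$. For $s>1/2$, the bound holds with an extra factor $\log n$.

In particular, for $t\le\tau\le1/2$ and $A=\{|\xi^y(\tau)-y|\le\varrho\}$,
$$\nu(A\cap E_t)\le\sum_{s\le t}\nu(A\cap F_s)\le C\sum_{s\le t}\Lambda_s\min\Big\{1,\frac{\varrho}{\tau-s}\Big\}^d.\tag{B.3}$$

### B.3. Trapping

In Lemmas B.1 and B.2 and in the proof of Lemma B.3, we multiply all lengths and times by $n^{1/D}$. Velocities are unchanged. The factor $n$ disappears from the intensity and from the formulas for $\Lambda_s$. The scale $\epsilon_n$ becomes $\varrho_*$, where $\varrho_*^{1-D}=n^{1/D}$, and $\Delta=o(\varrho_*)$. We work on $\{r_0\le R\}$ for a fixed $R\ge1$.

The first lemma moves the sampler out of the dense regime.

**Lemma B.1.** *There is $C_1=C_1(R)$ such that, for every small $\delta$ and all $n\ge n(\delta)$,*
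$$\mathbb P(r_0\le R,\ r_{\delta^{-C_1}}>\delta)\le\delta.$$

*Proof.* Suppose $r_s\le\varrho$, where $\delta\le\varrho\le R$. Take a large $K=K(R)$, a time $t\ge s+K\varrho^{-k}$, and $\tau=t+K\varrho$. For $y\in B(\hat Z_t,SK\varrho)$, let
$$A_y=\{|\xi(\tau)-(x,y)|\le\varrho/8\}.$$
By (A.1), $\nu(A_y)\ge c\varrho^D$. Splitting the sum in (B.3) at $s$ gives
$$\nu(A_y\cap E_t)\le C\varrho^d\big\{\varrho^{D-1}(K\varrho)^{1-d}+C_R(K\varrho^{-k})^{1-d}\big\}\le C_RK^{1-d}\varrho^D.$$
For large $K$, therefore, $\nu(A_y\setminus E_t)\ge c\varrho^D/2$.

Let $y$ range over a maximal $\varrho/3$-separated subset of $B(\hat Z_t,SK\varrho)$. There are at most $C_R$ such points, and the sets $A_y$ are disjoint. With conditional probability at least $(c_R\varrho^D)^{C_R}$, each of them contains a path. Since $\hat Z_\tau$ lies in this ball whatever happens after $t$, we then have $r_\tau\le\varrho/3+\varrho/8<\varrho/2$.

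This attempt can be repeated every $K\varrho$ time units. Allowing a sufficiently large power of $1/\delta$ attempts for each of the $O(\log(R/\delta))$ halvings proves the lemma. ∎

The next lemma shows that one mean free time suffices to halve the radius with fixed probability.

**Lemma B.2.** *There are $c>0$, independent of $R$, and $\varrho_R>0$ such that the following holds for large $n$. Let $\varrho_*\le\varrho\le\varrho_R$, $T=\varrho^{1-D}$ and $t+5T\le t_*n^{1/D}$. Let $\Gamma$ be the set of used paths within $11ST$ of $\zeta_t$ at time $t$. If $r_0\le R$, $r_t\le\varrho$ and $|\Gamma|\le\varrho^{-1/8}$, then*
$$\mathbb P(r_{t+5T}\le\varrho/2\mid\mathcal F_t)\ge c.$$

*Proof.* Used paths outside $\Gamma$ cannot be followed during $[t,t+5T]$. The *run* of a finite family is the Euler trajectory on this interval, started at $\zeta_t$ and computed from that family alone. It *succeeds* if its final radius is at most $\varrho/2$, and *fails* otherwise.

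By (B.2), the run of $\Gamma$ together with finitely many paths outside $E_t$ explores an additional set of measure at most $C\varrho^{D-1}T=C$. With probability at least $e^{-C}$, no other unused path lies in that set. By (F1), it suffices to show, for one $j\in\{0,1,2\}$, that
$$\nu^{\otimes j}\big\{(\xi_i)\in(E_t^c)^j:\ \text{the run of }\Gamma\cup\{\xi_i\}\text{ succeeds and uses every }\xi_i\big\}\ge c.\tag{B.4}$$
The requirement that every $\xi_i$ be used ensures that each outcome is counted at most $j!$ times.

*Step 1: aiming a path.* Let $\Gamma'$ be $\Gamma$, or $\Gamma$ with one added path, and suppose that its run $\zeta'$ fails. Write $\bar v_s$ for the velocity of $\zeta'$, and put
$$\lambda=\varrho^{3/4},\qquad\eta=\varrho^{3/8},\qquad\theta=1/100.$$
Call $s$ *calm* if any two paths of $\Gamma'$ within $10S\lambda$ of each other at time $s$ have velocities within $\eta$. The remaining times have measure at most $C|\Gamma'|^2\lambda/\eta\le C\varrho^{1/8}$.

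A path $\xi$ with velocity $v\in\mathcal V$ is *aimed at* a calm time $s\in[t+T,t+4T]$ if:

1. $|\xi(s)-\zeta'_s|\le\theta\varrho$ and $|v-\bar v_s|\ge\sigma/2$;
2. $\xi\notin E_t$;
3. outside $(s-\lambda/2,s+\lambda/2)$, it stays farther than $3\varrho$ from every path of $\Gamma'$.

Among paths satisfying condition 1, those violating condition 2 have measure at most $C_R\varrho^dT^{1-d}\le C_R\varrho^{D+1}$, by (B.3). By (F3), those violating condition 3 have measure at most $C\varrho^D|\Gamma'|(\varrho/\lambda)^{d-1}\le C\varrho^{D+1/8}$.

Let $\xi$ be aimed at $s$, let $I=[s-\lambda,s+\lambda]$, and let $\zeta''$ be the run of $\Gamma'\cup\{\xi\}$. The two runs agree before $I$. Any path of $\Gamma'$ followed by either run during $I$ is, at time $s$, within $4S\lambda+2\varrho$ of the path followed by $\zeta'$. Since $s$ is calm,
$$\text{on }I,\quad|\dot\zeta'-\bar v_s|\le\eta,\quad\text{and either }\dot\zeta''=v\text{ or }|\dot\zeta''-\bar v_s|\le\eta.\tag{B.5}$$

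If $\xi$ is also aimed at $s'$, condition 3 gives $s'\in I$. Then (B.5) and condition 1 give $|s-s'|\le C\varrho$. Now let $s$ range over an interval of length $T$. For each $s$, prescribe a subset of $\mathcal V\setminus B(\bar v_s,\sigma/2)$ with volume bounded below. By (A.1) and Fubini's theorem, the paths aimed at some such $s$ with a prescribed velocity have measure at least
$$cT\varrho^D/\varrho=c.\tag{B.6}$$

*Step 2: capture.* Suppose $\zeta''$ also fails, and put $e=(v-\bar v_s)/|v-\bar v_s|$. Since $\eta\lambda=o(\varrho)$, (B.5) shows that the component of $\zeta''-\xi$ orthogonal to $e$ has norm at most $2\theta\varrho$ on $I$. The component along $e$ starts positive, is nonincreasing, and changes by $o(\varrho)$ in one step. Failure keeps $|\zeta''-\xi|>\varrho/2$ at grid times. Therefore
$$|(\zeta''-\xi)^\perp|\le2\theta\varrho,\qquad(\zeta''-\xi)\cdot e\ge\varrho/3\qquad\text{on }I.\tag{B.7}$$
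The path $\xi$ must be followed by time $s$, since otherwise $\zeta''_s=\zeta'_s$, contradicting (B.7). From then on $|\zeta''-\xi|\le1.1\varrho$ in $I$. By condition 3, the run follows $\xi$ at the end of $I$ and at all later times.

*Step 3: squeezing.* If the run of $\Gamma$ succeeds, (B.4) holds with $j=0$. Otherwise, aim $\xi_1$ at a time in $[t+T,t+2T]$, with velocity $v_1\in B(v_*,\sigma)\setminus B(\bar v_s,\sigma/2)$. By (B.6), such paths have measure at least $c$. If half of them give success, take $j=1$.

For each $\xi_1$ that gives failure, Step 2 applies with some direction $e_1$. Take $\Gamma'=\Gamma\cup\{\xi_1\}$, and aim $\xi_2$ at a time $s\in[t+3T,t+4T]$ with velocity in $B(v_1-\tfrac34\sigma e_1,\theta\sigma/4)$. These paths again have measure at least $c$, and their directions satisfy $|e_2+e_1|\le\theta$.

Suppose the resulting run $\zeta''$ fails. At the start of the new interval $I$, (B.7) for $\xi_1$ gives $(\zeta''-\xi_1)\cdot e_2<0$, and the component orthogonal to $e_2$ has norm at most $3\theta\varrho$. By (B.5), this norm stays below $4\theta\varrho$. Failure then forces $(\zeta''-\xi_1)\cdot e_2<0$ throughout $I$. With (B.7) for $\xi_2$, we get $(\xi_2-\xi_1)\cdot e_2<0$ on $I$.

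But at time $s+\lambda$ this quantity is at least $-2\varrho+\sigma\lambda/2>0$. So the run succeeds. It uses both paths, and (B.4) holds with $j=2$. ∎

**Lemma B.3.** *In the original units:*

*(i) w.h.p., $\Lambda[0,1]\le\log^3n$ and at most $\log^5n$ paths are used;*

*(ii) for fixed $0<t\le t_*$ and $K\ge1$, $\ \limsup_n\mathbb P(r_t>K\epsilon_n)\le C/(tK^{D-1})$.*

*Proof.* We use the rescaled units. Fix a small $\delta$ and put
$$\varrho_j=2^{-j}\delta,\quad T_j=\varrho_j^{1-D},\quad\tau_0=\delta^{-C_1},\quad m_j=\lceil\tau_0\rceil+j,\quad\tau_{j+1}=\tau_j+10m_jT_j.$$
Let $j_*$ be the last index with $\tau_{j_*}\le t_*n^{1/D}$, so that $j_*=O(\log n)$. Let
$$G_j=\{r_0\le R,\ r_{\tau_i}\le\varrho_i\text{ for all }i\le j\}.$$
On $G_j$ we have $\Lambda[0,\tau_j]\le C_Rm_j^2$.

For $j<j_*$, divide the second half of $[\tau_j,\tau_{j+1}]$ into $m_j$ blocks of length $5T_j$. Let $t$ be the start of a block. Let $A$ be the set of paths with $\xi^y(t)$ in a fixed ball of radius $12ST_j$. On $G_j$, the right side of (B.3) is at most $C_R(m_j^{2-d}+1)\le C_R$.

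Let $N_s(A)$ count the used paths in $A$. By (B.1),
$$2^{N_s(A)}\exp\Big\{-\sum_{0<s'\le s}\nu(A\cap F_{s'})\Big\}$$
is a supermartingale. Hence $\mathbb P(G_j,\ N_t(A)>\varrho_j^{-1/8})\le C_R2^{-\varrho_j^{-1/8}}$.

Since $\tau_{j+1}\le Cm_jT_j$, the possible values of $\hat Z_t$ are covered by $Cm_j^d$ fixed balls of radius $ST_j$. A union bound and Lemma B.2 give
$$\mathbb P(G_j\setminus G_{j+1})\le(1-c)^{m_j}+C_R\,m_j^{d+1}\,2^{-\varrho_j^{-1/8}}.$$
The sum over $j$ tends to zero with $\delta$. On $G_{j_*}$, the sum of $\Lambda_s$ over the whole time interval is $O(m_{j_*}^2)=O(\log^2n)$, because $n^{1/D}\le Cm_{j_*}T_{j_*}$. Lemma B.1 and the tightness of $r_0$ now give the first claim in (i). By (B.1) and (B.2), the expected number of paths used while $\Lambda[0,s]\le\log^3n$ is $O(\log^4n)$. This gives the second claim.

For (ii), monotonicity gives $s\,r_s^{D-1}\le\Lambda[0,s]$. So w.h.p. the radius falls below $\varrho_*^{1/2}$ in time $o(n^{1/D})$. For $\varrho\le2\varrho_*^{1/2}$ we have $\log^5n\le\varrho^{-1/8}$. Thus Lemma B.2 applies until more than $\log^5n$ paths have been used. Stopped at that moment or at $t_*n^{1/D}$, the additional time needed to reach radius $K\varrho_*$ has mean at most
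$$C\sum_{i\ge1}(2^iK\varrho_*)^{1-D}\le CK^{1-D}n^{1/D}.$$
Apply Markov's inequality, and let $n\to\infty$ and then $R\to\infty$. ∎

### B.4. Collisions

We return to the original units. Put $\kappa=\epsilon_n^{1/8}$ and $t_n=\log^{-10}n$, and let $L_n$ denote a power of $\log n$ that may change from line to line. By Lemma B.3(i), w.h.p. $r_t\le L_n\epsilon_n$ for $t\ge t_n$. In the first-moment bounds below, we stop the exploration if a bound in Lemma B.3(i) fails.

The following statements hold w.h.p.

- No first-use time after $t_n$ is followed by another within time $\kappa$. By (B.1) and (B.2), the failure probability is at most $L_n\kappa+o(1)$. Similarly, for fixed $t>0$, there is no first use in $[t-\kappa,t]$.
- If $\xi$ is first used at $s$ and $\xi'$ was used earlier, then $|\xi(t)-\xi'(t)|\ge\kappa(t-s)$ for all $t>s$. By (B.1), (B.2) and (F3), the failure probability is at most $L_n\kappa^{d-1}+o(1)$.

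Call $[s,s+\kappa^3]$ a *window* when $s$ is a first-use time. Outside windows, all used paths are at least $\kappa^4\gg L_n\epsilon_n$ apart. After $3t_n$, the followed path can therefore change only inside a window. In such a window, the earlier paths are at least $\kappa^2$ apart, and the sampler stays within $L_n\kappa^3$ of the one it was following. Thus **only that path and the new path compete**, and they never meet again.

**Lemma B.4.** *Measure lengths in units of $\epsilon_n$. Suppose the sampler follows $\xi$ with velocity $v$ and offset $w$, and the only other path $\xi'$ approaches with velocity $v'$ and $q=(\zeta-\xi')^\perp$. If these parameters converge to values with $v'\ne v$, $|q|<|w|$ and $|q|\ne h$, then the final velocity and offset converge to (3.2).*

*Proof.* The components orthogonal to $e$ never change. Put $\alpha=(\zeta-\xi)\cdot e$ and $\beta=(\zeta-\xi')\cdot e$. A step along $\xi$ decreases $\beta$ by $o(1)$, and a step along $\xi'$ increases $\alpha$ by $o(1)$. At the first use of $\xi'$, we have $\alpha=w\cdot e$ and $\beta=\sqrt{|w|^2-|q|^2}+o(1)$.

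While $\alpha<0<\beta$, each step decreases the larger of the squared distances $\alpha^2+|w^\perp|^2$ and $\beta^2+|q|^2$, except for a final overshoot of $o(1)$. They therefore remain $o(1)$ apart. This phase, which may be empty, ends with $\alpha\ge0$ if $|q|<h$, and with $\beta\le0$ if $|q|>h$. Both distances are then $\max\{h,|q|\}+o(1)$.

In the first case, $\beta$ is bounded away from zero. After it decreases by at most $o(1)$ more, $\xi'$ is nearest. Following $\xi'$ then only increases the distance to $\xi$. The second case is symmetric. ∎

**Lemma B.5.** *For fixed $0<t\le t_*$ and $K>0$, $\ \limsup_n\mathbb P(r_t\le K\epsilon_n)\le CtK^{D-1}$.*

*Proof.* Put $\varrho=K\epsilon_n$. We have $\mathbb P(r_0\le\varrho)\le Cn\varrho^D\to0$. Otherwise, when the radius first drops to $\varrho$ or below, the followed path changes. Both paths are then within $\varrho+2S\Delta\le2\varrho$ of the sampler.

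For a given used path, the paths of speed at most $S$ that come within $4\varrho$ of it before $3t_n$ have measure at most $Cn(\varrho^D+\varrho^{D-1}t_n)=o(\log^{-5}n)$. Apply this bound to the unused paths at each first-use time. It shows that w.h.p. the drop does not occur before $3t_n$.

A later drop occurs in a two-path collision whose impact vector, in the original units, has length at most $2\varrho$. The paths in $F_s$ with this property have measure at most $Cn\Delta\varrho^{D-1}$. Summing (B.1) proves the lemma. ∎

### B.5. Proof of Theorems 3.1 and 4.1

*Step 1: convergence after a positive time.* A kinetic process started at $s>0$ does not explode. Indeed, let $\Sigma_t=1+|V_s|+\sum(1+|v'|)$, with the sum over collisions up to $t$. By (2.1), its compensator grows at rate at most $C|W_s|^{D-1}\Sigma_t$. Gronwall's inequality bounds its mean, given the initial state.

For the sampler, let $s_1$ be a fixed positive time or the end of a later window. Suppose its state is $(z,v,\epsilon_nw)$, with $(z,v,w)$ in a compact subset of the state space. By Section B.4, it moves in a straight line until the next first use.

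Describe a path entering the moving ball of radius $\epsilon_n|w|$ by its entry time $t$, velocity $v'$ and impact vector $\epsilon_nq$. The Jacobian of this parametrization is $\epsilon_n^{D-1}|v'-v|$, and $n\epsilon_n^{D-1}=1$. By continuity of $f$ and (2.1), the intensity of these triples approaches (3.1), multiplied by $dt$, in total variation.

Removing $E_{s_1}$ does not affect the limit. Entries before $s_1+\kappa$ have mass $o(1)$. Paths in $E_{s_1}$ that enter later have mass at most $L_n(\epsilon_n/\kappa)^{d-1}$, by (B.2) and (F3). For large $n$, an entry with $|q|<|w|$ is detected within one Euler step, and Lemma B.4 gives its outcome.

Induction over collisions now gives the following. If $(\hat Z_s,\dot{\hat Z}_s,w_s/\epsilon_n)$ converges in law along a subsequence, the subsequent collision times and states converge to those of the kinetic process with that initial law.

By Lemmas B.3 and B.5, these states are tight for each $0<s\le t_*$. A diagonal argument gives subsequential limits that are kinetic processes on $(0,1]$. For $t\le t_*$ and $m\ge1$, they satisfy $|Z_t-y_0|\le St$, $|V_t|\le S$ and
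$$\mathbb P\big(t|W_t|^{D-1}\notin[1/m,m]\big)\le C/m.$$
This proves (3.3). The speed bound extends the convergence of positions to $C([0,1];\mathbb R^d)$. The property
$$(x,\ Z_t+(1-t)V_t)\in\operatorname{supp}p\tag{B.8}$$
also passes to the limit, since each followed path ends at an observation.

*Step 2: a minorization.* Let $\mathcal K_t$ be the set of states with $|z-y_0|\le mt$, $|v|\le m$ and $t|w|^{D-1}\in[1/m,m]$. We claim that there are $K,c>0$, depending on $m$, with the following property. For small $t$, all transition laws from $\mathcal K_t$ at time $t$ to time $Kt$ dominate a common measure of mass $c$.

Divide time and $z-y_0$ by $t$, and multiply $w$ by $t^{1/(D-1)}$. The form of (3.1) is unchanged. Write the offset after a switch as $h\omega$, with $\omega\in\mathbb S^{D-1}$. By (A.1), switches to $v'\in\mathcal V$ have rate at least
$$c\,h^{D-1}\big(\omega\cdot(v'-v)\big)_+\,dv'\,d\omega.$$
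Fix a unit vector $e_0\in\mathbb R^d$, and put $\mathcal V_1=B(v_*,\sigma/100)$ and $\mathcal V_2=\mathcal V_1+\sigma e_0$. Keep only histories with exactly three collisions, all switches, at times in $[1,2]$, $[2,3]$ and $[K-1,K]$, as follows. The total rate is bounded along these histories, so excluding other collisions costs a constant factor.

1. Take $v_1\in\mathcal V_1$ outside a small ball about $v$ and a thin double cone about $v+\mathbb Rw^y$. Take $|\omega_1\cdot e_0|\le1/2$. Since $d\ge2$, this has rate at least $c$ and leaves a radius at least $c|w|$.
2. Take $v_2\in\mathcal V_2$ and $\omega_2\cdot e_0\ge1/2$. The collision direction is within $1/25$ of $e_0$. So the new radius $r_2$ is at least half the previous one, and the rate density of $(v_2,\omega_2)$ is bounded below.
3. Take $v_3\in\mathcal V_1$ and $\omega_3\cdot e_0\le-1/2$. The direction $e_3$ is within $1/25$ of $-e_0$, and the rate density of $(v_3,\omega_3)$ is at least $ch^{D-1}$.

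In the third collision, $h=r_2\sin\vartheta$, where $\vartheta$ is the angle between $\omega_2$ and $-e_3$. Every $\omega_2$ with $\vartheta<\pi/6$ is allowed. Integrating over $\omega_2$ therefore gives the final radius a density bounded below on a fixed interval $[c',2c']$, uniformly in the other variables.

For fixed collision times, $v_1$ and $v_3$, the final position is affine in $v_2$, with dilation factor in $[K-4,K-2]$. The image of $\mathcal V_2$ is a ball whose center is within $C(m)$ of $K(v_*+\sigma e_0)$. For large $K$, it contains the unit ball about that point. The final position, velocity, radius and direction thus have a joint density bounded below on a fixed open set. This proves the claim.

*Step 3: uniqueness.* Let $P_t,P'_t$ be the marginals of two kinetic processes satisfying (3.3). Their total variation distance $\delta(t)$ is nonincreasing. Suppose $\delta(s)=\delta>0$. Choose $m$ so that both measures give $\mathcal K_t^c$ mass at most $\delta/2$ for small $t$. Both parts of $P_t-P'_t$ then have mass at least $\delta/2$ on $\mathcal K_t$. By Step 2,
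$$\delta(Kt)\le\delta(t)-c\delta/2$$
for all small $t$. Iterating contradicts $\delta(t)\le1$. Hence the process is unique, and the full sequence converges.

*Step 4: switches and density.* By (3.3) and monotonicity, $|W_t|\to\infty$ almost surely as $t\downarrow0$. So there are infinitely many collisions. Before $t_*$, each is a switch with conditional probability at least $c$, by the estimate for the first collision in Step 2. Hence there are infinitely many switches.

At the last switch, $Z_1=Z_t+(1-t)v'$. By (3.1), switches for which this point lies in a given Lebesgue null set have rate zero. Thus $Z_1$ has a density.

*Step 5: the second neighbor and fixed sample size.* By Section B.4, w.h.p. every used path other than the followed one is farther than $\epsilon_n\log n$ from $\zeta_1$ at time $1$. The expected number of unused paths within this distance is at most $Cn(\epsilon_n\log n)^D\to0$. This proves the statement about the ratio.

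Finally, w.h.p. a sample of size $n$ can be obtained from a Poisson sample of mean $n-n^{2/3}$ by adding at most $2n^{2/3}$ independent paths, and no path has speed above $\log n$. By (B.2) and Lemma B.3, $\nu(E_1)\le L_n$ w.h.p. Hence w.h.p. no added path lies in $E_1$ or ends within $\epsilon_n\log n$ of $\zeta_1$. The trajectory is unchanged, and both conclusions carry over. ∎

### B.6. Proof of Theorem 4.2

By Theorems 3.1 and 4.1, it suffices to study the kinetic process as $M\to\infty$. Here $B_1$ denotes a bound on $|U|$. By (B.8), each state has a *class* $j\in\{0,1\}$, defined by $|Z+(1-t)V-jMe_0|\le B_1$. Put $\pi_1=\pi$ and $\pi_0=1-\pi$, and use the time $\tau=Mt$.

For large $M$, (B.8) gives $|V|\le5M$ on $t\le1/2$. On bounded $\tau$-intervals, $Z$ is therefore bounded, and velocities of class $j$ are $jMe_0+O(1)$. Substitute $v'=j'Me_0+u$ in (2.1) and integrate over $u$. Collisions with the other class $j'=1-j$ then have $\tau$-rate and direction
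$$\big\{\pi_{j'}\,p_X(x)\,\phi(Z-j'\tau e_0)+o(1)\big\}\,dq,\qquad e=(j'-j)e_0+O(1/M).\tag{B.9}$$
Collisions within a class have rate $O(|W|^{D-1}/M)$.

*Step 1: bounds uniform in $M$.* Suppose $|W|\in(\varrho/2,\varrho]$. Consider two successive collisions with the other class, both having $|q|\le\varrho/10$. If the first does not bring the radius to $\varrho/2$ or below, it is a switch. The second then has almost the opposite direction, so $h\le\varrho/10+O(\varrho/M)$, and the radius falls below $\varrho/2$.

By (B.9), the radius therefore leaves $(\varrho/2,\varrho]$ within time $\varrho^{1-D}$ with probability at least $c$, unless $\tau=1$ is reached first. The expected time spent in this range during $0<\tau\le1$ is thus at most $C\varrho^{1-D}$. It follows that $\mathbb P(|W_{\tau_0}|>K)\le CK^{1-D}/\tau_0$ for $\tau_0\le1$. Since $k\ge1$, it also follows that
$$\mathbb E\int_0^{\tau_0}|W_\tau|^{d-1}d\tau\le\sum_{\varrho\in2^{\mathbb Z}}\varrho^{d-1}\min\{\tau_0,C\varrho^{1-D}\}\le C\tau_0^{k/(D-1)}.$$
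The component $W^x$ changes only at a switch, when it becomes $q^x$. Collisions with $|q^x|\le K$ have rate at most $CK^k|W|^{d-1}$. By Theorem 3.1, there is a switch before $\tau_0$. Hence
$$\mathbb P(|W^x_{\tau_0}|\le K)\le CK^k\tau_0^{k/(D-1)}.\tag{B.10}$$

Fix $\tau_0$. These bounds show that $(Z,j,W)$ at $\tau_0$ converges in law along a subsequence of any sequence $M\to\infty$. By (B.9), the process then converges on every $[\tau_0,\bar\tau]$ to a two-speed process. In that process, $dZ/d\tau=je_0$, and the collisions are given by (B.9) without error terms.

*Step 2: solving the two-speed process.* Let $H$ be the value of $h$ in the direction $(1-2j)e_0$. By (3.2), a collision with $|q|\ge H$ leaves $H$ unchanged. A collision with $|q|<H$ changes the class and replaces $H$ by $|q|$. Thus class changes occur at the successive minima of $|q|$.

Write $z=Z\cdot e_0$. Let a clock $\Theta_0$ increase at rate $\pi\Phi'(z-\tau)$ while the class is $0$. Let $\Theta_1$ increase at rate $(1-\pi)\Phi'(z)$ while the class is $1$. Both start from zero at $\tau_0$. Since $z-\tau$ changes only in class $0$ and $z$ changes only in class $1$,
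$$\Theta_0=a_0-\pi\Phi(z-\tau),\qquad\Theta_1=a_1-(1-\pi)\{1-\Phi(z)\},$$
where $a_0=\pi\Phi(y)+O(\tau_0)$ and $a_1=(1-\pi)\{1-\Phi(y)\}+O(\tau_0)$.

Run the process in the time $\Theta=\Theta_0+\Theta_1$. Include fictitious collisions with $|q|\ge|W|$, which have no effect. Collisions with $|q|<H_{\tau_0}$ then arrive at a constant rate comparable to $H_{\tau_0}^{D-1}$, with independent, identically distributed marks. By Rényi's theorem on records, the $i$th arrival is a new minimum with probability $1/i$, independently over $i$. Extend this description to all $\Theta\ge0$.

By (B.10), $H_{\tau_0}\ge|W^x_{\tau_0}|\to\infty$ in probability as $\tau_0\to0$. Apply (F2), together with the law of large numbers for the holding times, which are independent of the marks. At $\Theta=a_0+a_1$, the fraction $\Theta_0/\Theta$ converges in law to the uniform distribution.

The time $\tau$ reaches infinity when some $\Theta_j$ first reaches $a_j$, and this $j$ is the final class. Up to ties, which have vanishing probability, the final class is $1$ exactly when $\Theta_0<a_0$ at $\Theta=a_0+a_1$. As $\tau_0\to0$, its probability tends to $\lim a_0/(a_0+a_1)$, which is the right side of (4.1).

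*Step 3: no late changes of class.* The two-speed process eventually stays in one class. Hence, with probability close to one, $|Z-j\bar\tau e_0|\le K$ and $|W|\le K$ at time $\bar\tau$, for some $K\ge B_1$ independent of $\bar\tau$.

Start the original kinetic process from such a state. While its class remains $j$, the vector $y_t=Z_t-jMte_0$ satisfies $\dot y_t=(U_t-y_t)/(1-t)$ for some $|U_t|\le B_1$. So $|y_t|\le K$ and $|V_t|\le M+2K/(1-t)$. A path of the other class through $Z_t$ must start at a point of norm at least $(\tau-2K)/(1-t)$. By (2.1), for $\tau\ge2K+1$, the $\tau$-rate of collisions with that class is at most
$$\frac{C_K}{1-t}\exp\Big\{-\frac{(\tau-2K)^2}{4(1-t)^2}\Big\}\le C_Ke^{-(\tau-2K)^2/8}.$$
The integral over $\tau\ge\bar\tau$ tends to zero as $\bar\tau\to\infty$, uniformly in $M$. Letting $M\to\infty$, then $\bar\tau\to\infty$, and then $\tau_0\to0$ proves (4.1).

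For a normal seed, $\Phi(y)$ is uniform. Dominated convergence gives
$$\psi(\pi)=\int_0^1\frac{\pi s}{\pi s+(1-\pi)(1-s)}\,ds,$$
which evaluates to the stated formula. For $\pi<1/2$, the inequality $\psi(\pi)>\pi$ is equivalent to $\log\frac{1+a}{1-a}>2a$ with $a=1-2\pi$. The asymptotic statement follows from the formula. ∎

### B.7. Proof of Theorem 4.3

The density $\rho_t(\zeta)=\int f_t(\zeta,v)\,dv$ is continuous on $\mathbb R^D\times[0,1]$, and $b^*$ is continuous where it is positive. We have $\rho_t(x,y)>0$ for $t<1$, and $\rho_1=p$. Fix a compact set $Q\subset\{(y,t):\rho_t(x,y)>0\}$. Put $\ell=n^{-1/D}\log n$ and choose $\beta>0$ with $3\beta<1/D-\alpha$.

*Step 1: averaging in space.* Let $g(y,t)=(\hat b_n-b^*)(x,y,t)$ when $(y,t)\in Q$ and the nearest path is within distance $\ell$ and has speed at most $\log n$. Put $g=0$ otherwise. Then $|g|\le2\log n$ for large $n$. A union bound over a polynomial grid shows that w.h.p. $g=\hat b_n-b^*$ on all of $Q$.

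Consider first a Poisson sample. Given the position of the nearest path, its velocity has mean $b^*$ at that position and uniformly Gaussian tails. So $\sup|\mathbb Eg|\to0$. At a fixed time, the restrictions of $g$ to sets more than $2\ell$ apart are independent.

Let $\phi_\varrho$ be the $N(0,\varrho^2I_d)$ density, with $n^\beta\ell\le\varrho\le2$. Split the integral $\phi_\varrho*g$ into cubes of side $3\ell$, grouped into $2^d$ independent families. Each cube has Gaussian weight at most $Cn^{-\beta d}$. For fixed $\delta>0$ and large $n$, Hoeffding's inequality gives
$$\mathbb P\big(|\phi_\varrho*g(\cdot,t)(y)|>\delta\big)\le C\exp\big(-c\delta^2n^{\beta d}/\log^2n\big).$$
Conditioning on the sample size being $n$ costs a factor $C\sqrt n$. The convolution has Lipschitz constant at most $C\log n/\varrho$ and is negligible for $|y|\ge\log n$. Another union bound gives
$$\sup_{t,\ n^\beta\ell\le\varrho\le2}\mathbb E\sup_y|\phi_\varrho*g(\cdot,t)(y)|\to0.\tag{B.11}$$

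*Step 2: averaging along the diffusion.* Let $\tilde Z$ solve (4.2) with $\hat b_n$ replaced by $b^*+g$ on $Q$, and with zero drift outside $Q$. Its drift is $O(\log n)$. W.h.p. over the training set, it has the same law as $\hat Z^{\rm sde}$ until leaving $Q$.

Divide $[0,1-n^{-\beta}]$ into blocks of length $h=u_nn^{-2\beta}$. Condition on the training set and on the past at the start of a block. By Girsanov's theorem and Pinsker's inequality, the law on that block is within
$$C\log n\,\sqrt{h/(u_nn^{-\beta})}=Cn^{-\beta/2}\log n$$
in total variation of the law without drift. After the first fraction $n^{-\beta}$ of the block, the process without drift has standard deviation at least $u_nn^{-2\beta}\ge n^\beta\ell$.

Consider the integrals of $(1+u_ns)g(\tilde Z_s,s)$ over the blocks. By (B.11), the sum of the norms of their conditional means tends to zero in expectation. By Doob's inequality, their centered partial sums are uniformly $O_{\mathbb P}(h^{1/2}\log n)$. Incomplete blocks and the final interval contribute $O(n^{-\beta}\log n)$. Therefore
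$$\sup_{t\le1}\Big|\int_0^t(1+u_ns)\,g(\tilde Z_s,s)\,ds\Big|\to0\quad\text{in probability}.\tag{B.12}$$

*Step 3: comparison.* Let $Z^*$ solve (4.2) with $b^*$, using the same seed and Brownian motion as $\tilde Z$. For $t\le t_1<1$, the drift $b^*$ is uniformly Lipschitz in $y$, because
$$\nabla_yb^*=\frac{t}{(1-t)^3}\operatorname{Cov}(Y_1\mid X=x,Y_t=y)-\frac{I_d}{1-t}$$
and $Y_1$ is bounded. The laws $\mathbb P_{Y_t\mid X=x}$ solve the Fokker–Planck equation of $Z^*$. Uniqueness for Lipschitz drifts gives $Z^*_t\sim\mathbb P_{Y_t\mid X=x}$, conditionally on any training set.

Given $\delta>0$, choose compact sets $\mathcal K\subset\operatorname{int}\mathcal K'$ with $\mathcal K'\subset\{p(x,\cdot)>0\}$ and $\mathbb P(Y_1\in\operatorname{int}\mathcal K\mid X=x)>1-\delta$. The drift $b^*$ is bounded on $\mathcal K'\times[0,1]$. Take $t_1$ close to $1$, then $K$ large, and set
$$Q=\big(\overline{B(0,K)}\times[0,t_1]\big)\cup\big(\mathcal K'\times[t_1,1]\big).$$
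By (B.12) and Gronwall's inequality, $\tilde Z-Z^*\to0$ uniformly in probability up to $t_1$ or the exit from $Q$. After $t_1$ and until leaving $\mathcal K'$, the process $\tilde Z$ moves by $O_{\mathbb P}(\sqrt{1-t_1})+o_{\mathbb P}(1)$.

With limiting probability at least $1-4\delta$, it therefore never leaves $Q$ and satisfies $|\tilde Z_1-Z^*_{t_1}|\le\delta$. Letting $\delta\to0$ and $t_1\to1$ proves the theorem. ∎
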